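# Equivariant Neural Tangent Kernels at Infinite Depth: A Critical Orbit Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks face a trade-off at large depth: either their neural tangent kernel (NTK) becomes ill-conditioned, or their prediction becomes constant away from the training set. We ask whether a symmetry can remove this trade-off, and show that the answer depends on the dimension $d$ of the group orbits of the inputs. For group convolutional networks with a global lifting filter, initialized at or beyond the edge of chaos, we compute a critical dimension $d_c$ from the nonlinearity. For $d<d_c$, the prediction collapses at every training time. For $d>d_c$, it converges to a continuous interpolant and obeys an error bound that is uniform in depth. At $d=d_c$, it either collapses at a logarithmic rate or becomes kernel ridge regression, although no regularizer is used. The critical dimension is 1 for ReLU, 2 for smooth nonlinearities at the edge of chaos, and larger than 2 in the chaotic phase. On smooth signals, the trade-off can be avoided only if $d\geq3$, and $\mathrm{SO}(3)$-invariant networks with the error function avoid it at every gain.

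## 1 Introduction

Misof, Kessel and Gerken [1] derived layer-wise recursions for the NTK [3] of group convolutional neural networks (GCNNs) [2]. For global filters, they showed that the result is the group average of the NTK of a multilayer perceptron (MLP). Their recursions have the same form for finite and continuous groups, and their analysis keeps the depth fixed.

At large depth, the NTK of an MLP degenerates [4, 5]. In the ordered phase, its Gram matrix approaches rank one, so training becomes slow. At the edge of chaos and in the chaotic phase, the network fits the training set but predicts a constant elsewhere. Pooling over finitely many pixels only delays this collapse [4]. This raises the question we study: *how large must a symmetry group be for an infinitely deep GCNN to generalize?*

The collapse is caused by a spike that the kernel develops on its diagonal. A finite group divides the height of the spike by a constant. A continuous group integrates it along an orbit, and the outcome depends on the dimension of that orbit. The contributions of this paper are the following.

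- We determine the critical orbit dimension and the behavior of the predictor below, at and above it (Theorem 2).
- We characterize when an infinitely deep GCNN is well conditioned and does not collapse (Corollary 3). No finite group allows this, but $\mathrm{SO}(3)$ does.
- Above the critical dimension, we prove an error bound that is uniform in depth (Theorem 4). For band-limited inputs, we identify the limiting function space as a Sobolev space (Theorem 5).
- We show that discretizing the translation group acts as an explicit ridge penalty (Proposition 6).

## 2 Related Work

**Neural Tangent Kernels at Large Depth.** The ordered and chaotic phases were introduced in [8]. Xiao, Pennington and Schoenholz [4] described the trade-off above for MLPs and finite convolutional networks, and [5] gave convergence rates for the kernel. The case $d=0$ of Theorem 2 recovers the rates of [4].

The closest work is that of Radhakrishnan, Belkin and Uhler [6]. For centered nonlinearities, they showed that the rescaled MLP kernel converges pointwise to a singular kernel, and they computed the exponent called $s$ below. Their regression predictor still tends to zero, and only its sign is informative. For ReLU-type nonlinearities, [7] approximates the deep NTK by an inverse distance between activations. Our Lemma 1 overlaps with both results. Integrating over an orbit also requires control near the singularity that is uniform in depth. In the chaotic phase, the pointwise limit alone would suggest the wrong threshold, $s$ instead of $s+2$.

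The connection between deep kernels and branching processes is from [10]. The Abel and Koenigs functions in our proofs, and the uniqueness argument by convexity, are classical [11, 12]. That a narrow spike can imitate a ridge was exploited in [18].

**Invariant Kernels.** Kernel averaging was related to data augmentation in [13, 1], and NTKs for more general hidden representations appear in [19]. The statistical gain from averaging a fixed kernel is studied in [14, 15], where [15] shows that continuous groups lower the effective dimension. Hebey and Vaugon [16] proved that Sobolev embeddings improve with the dimension of the orbits. At the edge of chaos, our threshold turns out to coincide with such an embedding threshold. We are not aware of earlier work relating orbit dimension to degeneration with depth.

## 3 Background

**Nonlinearities.** Let $z$ be a standard Gaussian. We assume that $\sigma$ is locally absolutely continuous and not a polynomial, with
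$$\mathbb E[\sigma(z)^2]=1,\qquad \mathbb E[\sigma'(z)]\neq0,\qquad \chi:=\mathbb E[\sigma'(z)^2]<\infty .$$
Its dual [9] is $\varphi(c)=\mathbb E[\sigma(z)\sigma(z')]$, where $z,z'$ are standard Gaussians with correlation $c$. We have $\varphi(c)=\sum_kp_kc^k$, where the $p_k$ are the squared Hermite coefficients of $\sigma$. In particular $\varphi(1)=1$, $\varphi'(1)=\chi$, $p_0=(\mathbb E\sigma)^2$ and $p_1>0$, and $\varphi$ is strictly increasing and strictly convex on $[0,1]$. We further assume
$$\chi-\varphi'(1-u)\sim b\,u^{\beta}\quad(u\downarrow0)\qquad\text{for some }b>0,\ \beta\in(0,1].\tag{1}$$
This holds with $\beta=1$ if $\sigma$ is smooth with $\mathbb E[\sigma''(z)^2]<\infty$, and with $\beta=\frac12$ for ReLU.

The cases $\chi<1$, $\chi=1$ and $\chi>1$ are the *ordered phase*, the *edge of chaos* and the *chaotic phase*. Except in Corollary 3, we assume $\chi\ge1$. Let $q$ be the smallest fixed point of $\varphi$ in $[0,1]$ and put $\lambda=\varphi'(q)$. Then $q=\lambda=1$ at the edge of chaos, while $q<1$ and $0<\lambda<1$ in the chaotic phase.

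**Group convolutional kernels.** Let $G$ be a compact group with Haar probability measure $\mathrm{vol}$, and let $X$ be a homogeneous space of $G$. Inputs lie on the unit sphere $\mathbb S$ of $L^2(X,\mathbb R^{n_{\rm in}})$, whose inner product averages over points and channels. We write $gf$ for the regular representation. We study the networks
$$\mathrm{GPool}\circ\mathrm{GConv}(S_L)\circ\sigma\circ\cdots\circ\mathrm{GConv}(S_1)\circ\sigma\circ\mathrm{Lifting}(X).$$
The lifting filter is global, and the hidden filter supports $S_\ell\subseteq G$ are arbitrary sets of positive measure.

The width is sent to infinity first, and we take the recursions of [1, Sec. 4.1] as the definition of the resulting model:
$$K^{0}_{g,g'}=\Theta^0_{g,g'}=\langle g^{-1}f,g'^{-1}f'\rangle,\qquad K^{\ell}_{g,g'}=\frac1{\mathrm{vol}\,S_\ell}\int_{S_\ell}\varphi(K^{\ell-1}_{gh,g'h})\,dh,$$
$$\Theta^{\ell}_{g,g'}=K^{\ell}_{g,g'}+\frac1{\mathrm{vol}\,S_\ell}\int_{S_\ell}\varphi'(K^{\ell-1}_{gh,g'h})\,\Theta^{\ell-1}_{gh,g'h}\,dh .$$
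By induction, all variances equal one and all kernels depend on $g,g'$ only through $gg'^{-1}$. The integrands therefore do not depend on $h$. Pooling averages over $g$ and $g'$. As in [1, Sec. 5.2], the Gaussian process kernel and the NTK become
$$K_L(f,f')=\int_G\varphi_L(\langle f,gf'\rangle)\,dg,\qquad\Theta_L(f,f')=\int_GT_L(\langle f,gf'\rangle)\,dg,\tag{2}$$
where $\varphi_L$ is the $L$-th iterate of $\varphi$ and
$$T_0(c)=c,\qquad T_{L+1}=\varphi_{L+1}+(\varphi'\circ\varphi_L)\,T_L.\tag{3}$$

**Training.** Fix inputs $\mathcal X=(f_1,\dots,f_N)$ with $N\geq2$ and labels $\mathcal Y\in\mathbb R^N$. We assume that the $2N$ orbits $\pm Gf_i$ are distinct, which is automatic for nonnegative signals in distinct orbits. A *test input* is a point of $\mathbb S$ outside these orbits. Gradient flow on the squared loss with learning rate $\eta_L$ has the mean prediction [3]
$$\mu_{L,t}(f)=\Theta_L(f,\mathcal X)\,\Theta_L(\mathcal X,\mathcal X)^{-1}\big(I-e^{-t\eta_L\Theta_L(\mathcal X,\mathcal X)}\big)\mathcal Y,\qquad t\in[0,\infty].$$
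We say that the predictor *collapses* if $\mu_{L,\infty}(f)-\mu_{L,\infty}(f')\to0$ as $L\to\infty$, for all labels and all test inputs $f,f'$.

## 4 Equivariant kernels at infinite depth

### 4.1 Orbit dimension and the limiting kernel

A signal $f$ has *orbit dimension* $d\geq0$ if the limit
$$\delta(f)=\lim_{r\downarrow0}r^{-d}\,\mathrm{vol}\{g:\|gf-f\|\le r\}\tag{4}$$
exists in $(0,\infty)$. If $G$ is a Lie group and $g\mapsto gf$ is smooth, then $d$ is the dimension of the manifold $Gf$ and $\delta(f)$ is inversely proportional to its volume. For finite groups, $d=0$. Throughout, all training inputs have the same orbit dimension $d$. The Gram matrix is then invertible for $L\geq1$ (Appendix B).

We define the learning rate $\eta_L$, an exponent $s$ and the *critical dimension* $d_c$ as follows.

| Phase | $\eta_L$ | $s$ | $d_c$ |
|---|---|---|---|
| $\chi=1$ | $1$ | $2\beta$ | $s$ |
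| $\chi>1$ | $1/(L\lambda^{L})$ | $2\log(1/\lambda)/\log\chi$ | $s+2$ |

Let $B_L=\eta_L\,(T_L-T_L(0))$ be the rescaled kernel without its constant term.

**Lemma 1 (Limit of the scalar recursion).** *The functions $B_L$ converge locally uniformly on the open unit disc to a series $A(c)=\sum_{k\ge1}a_kc^k$ with $a_k\ge0$ and $a_1>0$. The function $A\circ\varphi-\lambda A$ is constant, and*
$$A(c)\asymp(1-c)^{-s/2}\quad(c\uparrow1),\qquad \sup_{L\geq1}B_L(c)\le C(1-c)^{-d_c/2}\quad(0\le c<1).$$

*Proof.* See Appendix A.

The candidate for the infinite-depth kernel is
$$\Lambda(f,f')=\int_GA(\langle f,gf'\rangle)\,dg .$$
For a nonnegative diagonal matrix $R$, let $\mu^R$ denote kernel regression with $\Lambda$ and ridge $R$:
$$\mu^R(f)=\Lambda(f,\mathcal X)v+v_0,\qquad(\Lambda(\mathcal X,\mathcal X)+R)\,v+v_0\mathbf 1=\mathcal Y.\tag{5}$$
If $\mathbb E\sigma=0$, we set $v_0=0$. Otherwise $v_0$ is a free intercept and we require $\mathbf 1^\top v=0$.

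### 4.2 The critical dimension

**Theorem 2 (Transition in the orbit dimension).** *As $L\to\infty$, the following hold.*

*(i) If $d>d_c$, then $\mu_{L,\infty}$ converges uniformly on $\mathbb S$ to the continuous interpolant $\mu^0$. For each $t>0$, $\mu_{L,t}$ also converges uniformly, and these limits tend to $\mu^0$ as $t\to\infty$.*

*(ii) If $d<d_c$, or if $d=d_c$ and $\chi=1$, then for any test inputs $f,f'$,*
$$\sup_{t\in[0,\infty]}|\mu_{L,t}(f)-\mu_{L,t}(f')|=O(1/r_L),\qquad r_L=\begin{cases}L^{1-d/d_c}&\chi=1,\ d<d_c,\\ \log L&\chi=1,\ d=d_c,\\ \chi^{(d_c-d)L/2}/L&\chi>1,\ d<d_c.\end{cases}$$

*(iii) If $d=d_c$ and $\chi>1$, then $\mu_{L,\infty}(f)\to\mu^R(f)$ at every test input. Here $R=r_\sigma\,\mathrm{diag}(\delta(f_1),\dots,\delta(f_N))$, and $r_\sigma\in(0,\infty)$ depends only on $\sigma$.*

*Proof.* See Appendix B.

Since (ii) is uniform in time, neither early stopping nor another learning rate prevents the collapse. In (iii), the network interpolates at every depth, yet its test predictions converge to those of a regularized method.

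The proof reduces to the diagonal of the Gram matrix. The limit $A$ has a singularity $\|gf-f\|^{-s}$, which is integrable on the orbit exactly when $d>s$. In the chaotic phase, $B_L$ contains a second term of size $L^{-1}\|gf-f\|^{-s-2}$, cut off at distance $\chi^{-L/2}$. This term vanishes pointwise, but its integral vanishes only if $d>s+2$. At $d=s+2$, each of $L$ length scales contributes an amount of order $1/L$, and their sum is the ridge.

### 4.3 Trainability versus generalization

Following [4], we measure trainability by the condition number of $\Theta_L(\mathcal X,\mathcal X)$. The next result covers all three phases.

**Corollary 3.** *The following are equivalent.*

*(a) The condition number stays bounded as $L\to\infty$, and the predictor does not collapse.*

*(b) $\mathbb E\sigma=0$ and $d\ge d_c$.*

*In this case $\chi>1$ and $d>2$.*

*Proof.* See Appendix B.

The trade-off is thus unavoidable for finite groups, and for smooth signals under one- or two-dimensional groups. Section 6 shows that three dimensions suffice.

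## 5 The infinitely deep predictor

### 5.1 An error bound uniform in depth

Let $\Omega$ be the $G$-invariant set of all $f\in\mathbb S$ such that
$$\mathrm{vol}\{g:\|gf-f\|\le r\}\le Mr^d\quad\text{for all }r>0 .$$
By (4), we can and do choose $M$ so large that $\Omega$ contains the training inputs.

**Theorem 4.** *Let $d>d_c$, $m\geq1$ and $\gamma\in(0,1]$ with $2\gamma<d-d_c$. Suppose that $\mathcal Y_i=y(f_i)$ for some $y$ in the reproducing kernel Hilbert space (RKHS) of $K_m$. Then, for all $f\in\Omega$ and all $L\ge m$,*
$$|\mu_{L,\infty}(f)-y(f)|\le C\,\|y\|_{K_m}\min_i\operatorname{dist}(f,Gf_i)^{\gamma}.$$
*The constant depends only on $\sigma,m,d,M$ and $\gamma$.*

*Proof.* See Appendix C.

A training set that covers the inputs finely enough therefore works at all depths $L\ge m$ simultaneously.

### 5.2 The limiting function space

Consider band-limited inputs, that is, the unit sphere $S^D$ of a $(D+1)$-dimensional invariant subspace.

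**Theorem 5.** *Suppose that $\mathbb S_*=\{f\in S^D:\dim Gf>s\}$ is nonempty. Then it has full measure. If $\sigma$ is not odd, the RKHS of $\Lambda$ on $\mathbb S_*$ is the space of $G$-invariant functions in the Sobolev space $H^{(D-s)/2}(S^D)$, with an equivalent norm. If $\sigma$ is odd, it is the odd part of that space.*

*Proof.* See Appendix C.

The RKHS of the ReLU MLP kernel has Sobolev order $(D+1)/2$ at every fixed depth $L\ge2$ [17]. The limit has order $(D-1)/2$, so infinite depth costs exactly one derivative. This is too little for point evaluation on $S^D$. On a quotient of dimension $D-d$, it suffices precisely when $d>1$, which matches Theorem 2.

### 5.3 Finite augmentation and discretized groups

An MLP trained on finitely many transformed copies of the data falls under Theorem 2 with the trivial group. Hence any fixed finite amount of augmentation collapses at large depth, even when the corresponding GCNN does not. For translations, we can locate the crossover.

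**Proposition 6.** *Let $G=X=\mathbb T^d$ with $d>d_c$, and let the training inputs be smooth with trivial stabilizers. Replace the integral in (2) by the average over the grid subgroup with $n^d$ elements. Let $n,L\to\infty$ with $B_L(1)/n^d\to\rho\in[0,\infty]$. If $\rho<\infty$, the fully trained predictor converges to $\mu^{\rho I}$ at every test input. If $\rho=\infty$, it collapses.*

*Proof.* See Appendix C.

For ReLU, $B_L(1)\sim3L/4$, so the continuum result persists until the depth is comparable to the number of pixels. In the chaotic phase, $B_L(1)\asymp(\chi/\lambda)^L/L$, and the crossover depth is only logarithmic in that number.

## 6 Examples

All nonlinearities below are rescaled so that $\mathbb E\sigma^2=1$.

**ReLU.** Here $\varphi'(c)=1-\arccos(c)/\pi$, so $\chi=1$ and $d_c=1$. The predictor collapses at rate $O(1/L)$ for finite groups, and at rate $O(1/\log L)$ for $\mathrm{SO}(2)$ on nonconstant smooth signals. On smooth signals with finite stabilizers, it does not collapse for $C_4\ltimes\mathbb T^2$ or $\mathrm{SO}(3)$.

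**Signals with edges.** Let $f$ be piecewise $C^1$ on the circle, with at least one jump. Its stabilizer is finite, and a rotation $g$ by a small angle $\theta$ gives $\|gf-f\|^2\sim\frac{|\theta|}{2\pi}\sum(\text{jump})^2$. Thus $d=2$ in (4), although the group is one-dimensional. The same $\mathrm{SO}(2)$-invariant ReLU network therefore collapses on smooth signals but not on signals with edges.

**Smooth nonlinearities at the edge of chaos.** Here $d_c=2$. On smooth signals with finite stabilizers, the predictor collapses for planar translations but not for $\mathrm{SO}(3)$.

**The error function.** This is the nonlinearity of the $\mathrm{SO}(3)$ experiment in [1]. For $\sigma\propto\mathrm{erf}(ax)$, define $\theta\in(0,\pi/2)$ by $\sin\theta=2a^2/(1+2a^2)$. Then
$$\varphi(c)=\frac{\arcsin(c\sin\theta)}\theta,\qquad\lambda=\frac{\sin\theta}\theta,\qquad\chi=\frac{\tan\theta}\theta .$$
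The condition $d_c<3$ is equivalent to $\lambda^2\chi>1$, that is, to $\sin\theta\,(\cos\theta)^{-1/3}>\theta$. This classical inequality [22] holds because both sides vanish at $0$ and the left side has derivative $\frac23\cos^{2/3}\theta+\frac13\cos^{-4/3}\theta$, which exceeds $1$ by the AM–GM inequality. Hence $2<d_c<3$ for every gain $a>0$. By Corollary 3, the $\mathrm{SO}(3)$-invariant network avoids the trade-off on smooth signals with finite stabilizers.

**The sine.** For $\sigma\propto\sin(ax)$ and $\theta=a^2$, we have $\varphi(c)=\sinh(\theta c)/\sinh\theta$, $\lambda=\theta/\sinh\theta$ and $\chi=\theta\coth\theta$. The same computation gives $\sinh\theta\,(\cosh\theta)^{-1/3}>\theta$, which now says that $\lambda^2\chi<1$. So $d_c>3$, and the $\mathrm{SO}(3)$-invariant network collapses on smooth signals at every gain. As $a$ varies, $d_c$ takes every value in $(3,\infty)$. Case (iii) of Theorem 2 therefore occurs in every dimension $d\ge4$.

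## 7 Conclusion

Whether an infinitely deep GCNN generalizes is decided by comparing the orbit dimension of its inputs with one number computed from its nonlinearity. Continuous symmetries can thus remove a degeneracy that no finite symmetry removes. The results assume normalized inputs, a global lifting filter and hidden layers without a band limit, and they take the width to infinity before the depth. Local lifting filters and finite width are not covered.

## A Proofs: The scalar recursion

This appendix proves Lemma 1, together with finer estimates needed later. Constants never depend on $L$ or on other running indices. Write $c_\ell=\varphi_\ell(c)$. Unrolling (3) gives $T_L(c)=\sum_{\ell\le L}c_\ell\prod_{j=\ell}^{L-1}\varphi'(c_j)$, and therefore
$$T_{L+m}(c)=T_L(c_m)+\sum_{\ell<m}c_\ell\prod_{j=\ell}^{L+m-1}\varphi'(c_j).\tag{6}$$
All terms are power series with nonnegative coefficients. In particular, $B_L=\sum_{k\geq1}b_{L,k}c^k$ with $b_{L,k}\ge0$, so $|B_L(c)|\le B_L(|c|)$ on the disc.

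### A.1 The edge of chaos

Put $\zeta=(1+\beta)/\beta$ and $\kappa=1/(1+\zeta)$. Fix $c\in[0,1)$. Then $u_\ell=1-c_\ell$ decreases to zero, and integrating (1) gives
$$u_{\ell+1}=u_\ell-\Big(\frac b{1+\beta}+o(1)\Big)u_\ell^{1+\beta}.$$
Thus $u_{\ell+1}^{-\beta}-u_\ell^{-\beta}\to b/\zeta$, and so
$$u_\ell^{-\beta}\sim b\ell/\zeta,\qquad\ell\,(1-\varphi'(c_\ell))\to\zeta .\tag{7}$$
In particular, $\varphi_L'(c)=\prod_{\ell<L}\varphi'(c_\ell)\to0$.

By (3) and (7), the sequence $x_L=T_L(c)-\kappa L$ satisfies $x_{L+1}=\varphi'(c_L)x_L+o(1)$. Since $0\le\varphi'\le1$, we get $T_L(c)\sim\kappa L$. The increment
$$T_{L+1}(c)-T_L(c)=c_{L+1}-(1-\varphi'(c_L))\,T_L(c)$$
is therefore at most $1$ and tends to $1-\zeta\kappa=\kappa$. By (6), the same two statements hold for
$$B_L(\varphi(c))-B_L(c)=T_{L+1}(c)-T_L(c)-c\,\varphi_{L+1}'(c).$$
Let $z_m=\varphi_m(0)$. Telescoping gives $B_L(z_m)\le m$. By (7) and monotonicity, $B_L(c)\le C(1-c)^{-\beta}$.

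By Montel's theorem, every subsequence of $(B_L)$ has a locally uniformly convergent subsequence. Any limit $A$ has nonnegative coefficients and satisfies $A(0)=0$ and Abel's equation $A\circ\varphi=A+\kappa$. For $c\in(0,z_1]$, we have $c_n\in(z_n,z_{n+1}]$ and $A(c)=A(c_n)-A(z_n)$. Convexity of $A$ gives
$$\kappa\,\frac{c_n-z_n}{z_n-z_{n-1}}\le A(c)\le\kappa\,\frac{c_n-z_n}{z_{n+1}-z_n}.$$
By the mean value theorem, the ratio of these bounds tends to $\varphi'(1)=1$. So the limit $A$ is unique and $B_L\to A$. From $A(z_m)=\kappa m$ and (7), we obtain $A(c)\asymp(1-c)^{-\beta}$. Finally, $a_1=A'(z_1)p_1>0$. This proves Lemma 1 for $\chi=1$.

We also need that, for large $L$,
$$B_L(c)\asymp\min\{L,(1-c)^{-\beta}\}\qquad\text{on }[z_1,1].\tag{8}$$
The upper bound follows from the above and $B_L\le T_L(1)=L+1$. For the lower bound, choose $\varepsilon\in(0,1)$ with $\varepsilon^\zeta<\kappa/3$. By (7), $\prod_{\varepsilon L\le j\le L}\varphi'(z_j)\to\varepsilon^\zeta$. For large $L$ and $1\le m\le\varepsilon L$, equation (6) at $c=0$ then gives
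$$B_L(z_m)\ge T_{L+m}(0)-T_L(0)-m\prod_{j=m}^L\varphi'(z_j)\ge\tfrac23\kappa m-\tfrac13\kappa m .$$
Monotonicity in $c$ and (7) yield (8).

### A.2 The chaotic phase

**The pointwise limit.** The iterates $c_\ell$ converge to $q$ geometrically, locally uniformly on $[0,1)$. Hence $\lambda^{-L}\varphi_L'(c)=\prod_{\ell<L}\varphi'(c_\ell)/\lambda$ converges locally uniformly to a positive continuous function $V'$. Its primitive $V(c)=\lim_L\lambda^{-L}(c_L-q)$ is the Koenigs function and satisfies $V\circ\varphi=\lambda V$.

Put $T^*=q/(1-\lambda)$ and $\psi(c)=\varphi(c)-q+(\varphi'(c)-\lambda)T^*$. Then $\psi(q)=0$ and $\kappa':=\psi'(q)/\lambda\ge1$. The recursion (3) reads $T_{L+1}-T^*=\varphi'(c_L)(T_L-T^*)+\psi(c_L)$. Its solution is
$$T_L(c)-T^*=\varphi_L'(c)\,Q_L(c),\qquad Q_L(c)=c-T^*+\sum_{\ell<L}\frac{\psi(c_\ell)}{\varphi_{\ell+1}'(c)}.\tag{9}$$
For $c\in[0,1)$, the summands tend to $\kappa'V(c)/V'(c)$. Therefore $\eta_L(T_L-T^*)\to\kappa'V$, and $B_L\to A:=\kappa'(V-V(0))$ on $[0,1)$. Vitali's theorem extends the convergence to the disc. Also $a_1=\kappa'V'(0)>0$, and $A\circ\varphi-\lambda A$ is constant.

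**Estimates near $c=1$.** Fix $w_0\in(q,1)$, and let $w_m=\varphi_m^{-1}(w_0)\uparrow1$ and $J_m=[w_m,w_{m+1})$. The ratio $(1-w_m)/(1-w_{m+1})$ tends to $\chi>1$. By (1), the product $\prod_j\varphi'(w_j)/\chi$ therefore converges to a positive number. Consequently, $\varphi_\ell'\asymp\chi^\ell$ on $[w_m,1]$ for $\ell\le m$.

Let $c\in J_m$. Integrating $\varphi_m'$ over $[c,1]$ gives $1-c\asymp\chi^{-m}$. Since $1/\lambda=\chi^{s/2}$ and $c_m\in J_0$,
$$V(c)=\lambda^{-m}V(c_m)\asymp(1-c)^{-s/2},$$
which is the claimed growth of $A$. For $\ell\ge m$, compactness of $\overline{J_0}\subset(q,1)$ gives $\varphi_\ell'(c)\asymp\chi^m\lambda^{\ell-m}$ and $0\le\psi(c_\ell)\le C\lambda^{\ell-m}$. Hence the $\ell$-th summand in (9) is $O(\chi^{-\min(\ell,m)})$. In particular, $Q_m(c)=O(1)$, and $Q_L(c)-Q_m(c)=O(L\chi^{-m})$ for $L\ge m$. Likewise, $Q_L=O(1)$ on $[w_L,1]$.

We isolate the spike by setting
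$$U_L=\begin{cases}\eta_L\varphi_L'Q_m&\text{on }J_m,\ m<L,\\ \eta_L\varphi_L'Q_L&\text{on }[w_L,1],\\ 0&\text{on }[-1,w_0).\end{cases}$$
Note that $\chi/\lambda=\chi^{d_c/2}$ and that $\eta_L(T_L(0)-T^*)$ is bounded. The estimates above then give
$$|U_L|\le \frac{C\chi^{md_c/2}}L,\qquad|B_L-U_L|\le C\chi^{ms/2}\qquad\text{on }J_m,\ m<L.\tag{10}$$
The same bounds hold on $[w_L,1]$ with $m=L$. They imply $B_L(c)\le C(1-c)^{-d_c/2}$, which completes the proof of Lemma 1. $\square$

Since $T_L(c)\ge c\,\varphi_L'(c)$ and $T_L(0)$ is bounded, we also have, for large $L$,
$$B_L\asymp\chi^{Ld_c/2}/L\qquad\text{on }[w_L,1].\tag{11}$$

## B Proofs: The critical dimension

Define $\Phi_k(f)=\int_G(gf)^{\otimes k}dg$ and the positive semidefinite kernels
$$P_k(f,f')=\langle\Phi_k(f),\Phi_k(f')\rangle=\int_G\langle f,gf'\rangle^kdg,\qquad\Lambda_L=\sum_{k\ge1}b_{L,k}P_k .$$
Then $\eta_L\Theta_L=\omega_L+\Lambda_L$ with $\omega_L=\eta_LT_L(0)$. If $\mathbb E\sigma=0$, then $\omega_L=0$. Otherwise $\omega_L\to\infty$ by Appendix A.

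For a training input $f_i$, let $\nu_i$ be the law of $\langle f_i,gf_i\rangle$. Its support avoids $-1$, because $-f_i$ is not in the compact set $Gf_i$. By (4),
$$\nu_i([1-u,1])\sim\delta(f_i)\,(2u)^{d/2}\qquad(u\downarrow0).\tag{12}$$

**Lemma 7 (Orbit moments).** *For $k\ge1$, with $C$ depending only on $d$ and $M$:*

*(a) $\int_G|\langle f,gf'\rangle|^kdg\le Ck^{-d/2}$ for $f\in\mathbb S$ and $f'\in\Omega$.*

*(b) $\|\Phi_k(f)-\Phi_k(f')\|^2\le Ck^{-d/2}\min\{1,k\|f-f'\|^2\}$ for $f,f'\in\Omega$.*

*(c) $P_k(\mathcal X,\mathcal X)$ is positive definite for all large $k$.*

*Proof.* Let $f'\in\Omega$, and let $x,x'\in\mathbb S$ with $\|x'-f'\|\le k^{-1/2}$. If $gx'$ and $g_0x'$ both lie within distance $r$ of $x$, then $\|g_0^{-1}gf'-f'\|\le2r+2k^{-1/2}$. Hence
$$\mathrm{vol}\{g:\|x-gx'\|\le r\}\le M(2r+2k^{-1/2})^d,$$
and the same holds for $-x$. With $c=\langle x,gx'\rangle$, we have $1-c^2\ge\frac12\min_\pm\|gx'\pm x\|^2$. Summing over shells of width $k^{-1/2}$ gives
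$$\int_Ge^{-k(1-c^2)/4}\,dg\le Ck^{-d/2}.\tag{13}$$
Since $|c|^k\le e^{-k(1-c^2)/2}$, this proves (a). It also proves (b) when $\|f-f'\|>k^{-1/2}$.

Otherwise, join $f'$ to $f$ by the shorter great-circle arc $x_\tau$, at unit speed. All its points are within $k^{-1/2}$ of $f'$. Put $c=\langle x_\tau,gx_\tau\rangle$. Because $\dot x_\tau\perp x_\tau$, both $|\langle\dot x_\tau,gx_\tau\rangle|$ and $|\langle x_\tau,g\dot x_\tau\rangle|$ are at most $\sqrt{1-c^2}$. Differentiating $P_k$ once in each argument yields
$$\|\partial_\tau\Phi_k(x_\tau)\|^2\le\int_G\Big(k|c|^{k-1}+k(k-1)|c|^{k-2}(1-c^2)\Big)dg\le Ck\int_Ge^{-k(1-c^2)/4}\,dg .$$
Applying (13) and integrating along the arc proves (b).

For (c), the off-diagonal entries are exponentially small in $k$, since the orbits $\pm Gf_i$ are compact and disjoint. The contribution of $c<0$ to a diagonal entry $\int c^kd\nu_i$ is also exponentially small. By (12), the contribution of $c\geq1-1/k$ is at least a constant times $k^{-d/2}$. The matrix is therefore strictly diagonally dominant for large $k$. $\square$

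The series $A$ has infinitely many positive coefficients because it is unbounded. So does $T_L$ for $L\geq1$, because it dominates $p_1^{L-1}\varphi$ coefficientwise. By (c), $\Theta_L(\mathcal X,\mathcal X)$ is positive definite, and so is $\Lambda(\mathcal X,\mathcal X)$ whenever it is finite.

Evaluating Lemma 1 at $c=1-1/(2J)$ gives
$$\sum_{k\le J}a_k\le CJ^{s/2},\qquad\sup_L\sum_{k\le J}b_{L,k}\le CJ^{d_c/2}.\tag{14}$$
Combining (14) with Lemma 7(a) on dyadic blocks has two consequences.

- If $d>s$, then $\Lambda=\sum_ka_kP_k$ converges uniformly on $\mathbb S\times\Omega$ and is continuous there.
- If $d>d_c$, the tail $\sum_{k>J}b_{L,k}P_k$ is $O(J^{-(d-d_c)/2})$ on $\mathbb S\times\Omega$, uniformly in $L$. Since $b_{L,k}\to a_k$ for each $k$, we have $\Lambda_L\to\Lambda$ uniformly on $\mathbb S\times\Omega$.

**Lemma 8 (The diagonal).** *In case (ii) of Theorem 2, $\Lambda_L(f_i,f_i)\asymp r_L$ as $L\to\infty$. In case (iii), $\Lambda_L(f_i,f_i)\to\Lambda(f_i,f_i)+r_\sigma\delta(f_i)$ with $r_\sigma\in(0,\infty)$.*

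*Proof.* Write $\nu=\nu_i$, so that $\Lambda_L(f_i,f_i)=\int B_L\,d\nu$. The part of this integral away from $c=1$ is bounded.

For $\chi=1$, equations (8) and (12) and the layer-cake formula show that the integral over $[z_1,1]$ has order $\int_1^Lx^{-d/d_c}dx\asymp r_L$.

For $\chi>1$, equation (12) gives $\nu(J_m)\le C\chi^{-md/2}$ and $\nu([w_L,1])\asymp\chi^{-Ld/2}$. If $d<d_c$, then (11) gives the lower bound, and (10) gives the upper bound
$$C\sum_{m\le L}\Big(\chi^{m(s-d)/2}+\frac{\chi^{m(d_c-d)/2}}L\Big)=O(r_L).$$

It remains to treat $\chi>1$ and $d=d_c$. Here $\nu(\{1\})=0$, and $U_L\to0$ pointwise on $(-1,1)$. Since $d>s$, equation (10) and dominated convergence give $\int(B_L-U_L)\,d\nu\to\Lambda(f_i,f_i)$.

The interval $[w_L,1]$ contributes $O(1/L)$ to $\int U_L\,d\nu$. The rest equals $\frac1L\sum_{m<L}I_{m,L}$, where the numbers $I_{m,L}=L\int_{J_m}U_L\,d\nu$ are uniformly bounded by (10). Substituting $w=\varphi_m(c)$ gives
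$$I_{m,L}=\int_{J_0}\frac{\varphi_{L-m}'(w)}{\lambda^{L-m}}\cdot\frac{\varphi_m'(c)}{\chi^m}\cdot Q_m(c)\;d\tilde\nu_m(w),\qquad\tilde\nu_m=\chi^{md/2}\,(\varphi_m)_*(\nu|_{J_m}).$$
As $m\to\infty$ and $L-m\to\infty$, each of the three factors converges uniformly on $\overline{J_0}$ to a positive continuous function:

- The first tends to $V'(w)$.
- The second tends to $\prod_{j\ge1}\varphi'(\varphi_j^{-1}(w))/\chi$.
- The third tends to $1-T^*+\psi(1)/(\chi-1)=\chi/(\chi-1)$, because $c\to1$ and the summands of $Q_m$ are $O(\chi^{-\ell})$.

The sequence $\chi^m(1-\varphi_m^{-1}(w))$ is bounded, and it increases because $1-\varphi(c)\le\chi(1-c)$. Call its limit $h(w)>0$. By (12),
$$\tilde\nu_m([w,w_1))\to\delta(f_i)\,2^{d/2}\big(h(w)^{d/2}-h(w_1)^{d/2}\big)\qquad(w\in J_0).$$
So $\tilde\nu_m$ converges weakly on $\overline{J_0}$ to $\delta(f_i)$ times a measure that does not depend on $G$ or $f_i$. This measure is nonzero, since $h(w_0)=\chi h(w_1)$. Hence $I_{m,L}\to r_\sigma\delta(f_i)$ for some $r_\sigma\in(0,\infty)$, and the averages $\frac1L\sum_{m<L}I_{m,L}$ have the same limit. $\square$

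**Proof of Theorem 2.** Let $M_L=\omega_L\mathbf 1\mathbf 1^\top+\Lambda_L(\mathcal X,\mathcal X)$. Then
$$\mu_{L,t}(f)=\Lambda_L(f,\mathcal X)v+v_0,\qquad v=M_L^{-1}(I-e^{-tM_L})\mathcal Y,\qquad v_0=\omega_L\mathbf 1^\top v .$$
If $f\notin\pm Gf_i$, then $\sup_g|\langle f,gf_i\rangle|<1$, and Lemma 1 gives $\Lambda_L(f,f_i)\to\Lambda(f,f_i)$. This covers test inputs and the off-diagonal entries of $\Lambda_L(\mathcal X,\mathcal X)$.

In case (ii), Lemma 8 shows that the smallest eigenvalue of $M_L$ is at least a constant times $r_L$ for large $L$. Thus $\|v\|=O(1/r_L)$ uniformly in $t$. The claim follows because $v_0$ does not depend on $f$.

In cases (i) and (iii), $\Lambda_L(\mathcal X,\mathcal X)$ tends to the positive definite matrix $\Lambda(\mathcal X,\mathcal X)+R$, with $R=0$ in case (i). Let $t=\infty$. If $\mathbb E\sigma=0$, then $v_0=0$ and $v$ converges to the solution of (5). Otherwise,
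$$\Lambda_L(\mathcal X,\mathcal X)v+v_0\mathbf 1=\mathcal Y,\qquad\mathbf 1^\top v-v_0/\omega_L=0 .$$
This system converges to (5) with the constraint $\mathbf 1^\top v=0$, which is nonsingular by positive definiteness. So the solutions converge. This proves (iii). Together with the uniform convergence of $\Lambda_L(\cdot,\mathcal X)$, it proves (i) for $t=\infty$.

Since $\mathcal Y$ was arbitrary, $M_L^{-1}$ converges. The function $x\mapsto e^{-t/x}$ extends continuously to $[0,\infty)$, so $e^{-tM_L}$ converges for each $t>0$. Its limit has norm at most $e^{-\varepsilon t}$ for some fixed $\varepsilon>0$. As $\mu_{L,t}$ equals $\mu_{L,\infty}$ for the labels $(I-e^{-tM_L})\mathcal Y$, the rest of (i) follows. $\square$

**Proof of Corollary 3.** Note first that $\mathbb E\sigma=0$ forces $\chi=\sum_kkp_k>1$, and hence $d_c>2$.

If $\chi<1$, then $|1-c_\ell|\le2\chi^\ell$ on $[-1,1]$, and (3) gives $T_L\to1/(1-\chi)$ uniformly. The Gram matrix tends to a matrix of rank one, so both (a) and (b) fail. Both also fail in case (ii) of Theorem 2.

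In cases (i) and (iii), the predictor does not collapse. To see this, take $0\neq v\perp\mathbf 1$ and $\mathcal Y=(\Lambda(\mathcal X,\mathcal X)+R)v$. Then $\mu^R=\Lambda(\cdot,\mathcal X)v$ is continuous, and it is nonconstant because $v^\top\mu^R(\mathcal X)>0$. Test inputs are dense, since an orbit with an interior point would be open and closed in the connected sphere. So $\mu^R$ is nonconstant on test inputs.

In these two cases, $\Lambda_L(\mathcal X,\mathcal X)$ has a positive definite limit. The condition number of $M_L$ is therefore bounded exactly when $\omega_L$ is, that is, when $\mathbb E\sigma=0$. $\square$

## C Proofs: The infinitely deep predictor

**Proof of Theorem 4.** By (6), the series $T_L$ dominates $T_{L-m}\circ\varphi_m$ coefficientwise, and hence it dominates $T_{L-m}'(0)\,\varphi_m$. The numbers $\eta_LT_{L-m}'(0)$, $L\ge m$, are positive and tend to $\lambda^{-m}a_1>0$. So there is $\varepsilon>0$ such that $\eta_L\Theta_L-\varepsilon K_m$ is positive semidefinite for all $L\ge m$. By Aronszajn's inclusion theorem [20], $y$ lies in the RKHS of $\eta_L\Theta_L$ with norm at most $\varepsilon^{-1/2}\|y\|_{K_m}$.

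In that space, $\mu_{L,\infty}$ is the orthogonal projection of $y$ onto the span of the functions $\Theta_L(\cdot,f_i)$. The residual has no larger norm than $y$ and vanishes at every $f'\in Gf_i$. The reproducing property and Lemma 7(b) give
$$|y(f)-\mu_{L,\infty}(f)|^2\le\frac{\|y\|_{K_m}^2}\varepsilon\sum_kb_{L,k}\|\Phi_k(f)-\Phi_k(f')\|^2\le C\|y\|_{K_m}^2\|f-f'\|^{2\gamma}\sum_kb_{L,k}\,k^{\gamma-d/2}.$$
By (14), the last sum is bounded uniformly in $L$, because $d-2\gamma>d_c$. Minimizing over $i$ and $f'$ completes the proof. $\square$

**Proof of Theorem 5.** The group acts through a compact Lie group, and $\dim Gf$ is the rank of the map $\xi\mapsto\xi f$ on its Lie algebra. The complement of $\mathbb S_*$ is thus a proper algebraic subset of $S^D$ and has measure zero. Also $s<D$.

Let $Z_n$ be the reproducing kernel of the spherical harmonics of degree $n$ for the uniform probability measure. The Funk–Hecke formula gives $\langle f,f'\rangle^k=\sum_ne_{k,n}Z_n(f,f')$ with (see [21])
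$$e_{k,n}=\frac{\Gamma(\frac{D+1}2)\,\Gamma(\frac{k+n}2+1)}{\Gamma(\frac{k+n+D+1}2)}\,\pi_{k,n}\asymp k^{-(D-1)/2}\,\pi_{k,n}.$$
Here $\pi_{k,n}=2^{-k}\binom k{(k+n)/2}$ is the probability that a simple random walk is at $n$ after $k$ steps. By Stirling's formula, $\pi_{k,n}\le Ck^{-1/2}e^{-n^2/(Ck)}$, and $\pi_{k,n}\ge k^{-1/2}/C$ if $k\ge n^2$ and $k\equiv n \pmod 2$.

Put $\hat A_n=\sum_ka_ke_{k,n}$. By (14), $\hat A_0<\infty$, and for $n\geq1$,
$$\hat A_n\le C\sum_{J=1,2,4,\dots}J^{(s-D)/2}e^{-n^2/(CJ)}\le Cn^{s-D}.$$

For the lower bound, suppose first that $\sigma$ is not odd. Then $|\varphi(-1)|<1$, and the functional equation in Lemma 1 shows that $A$ is bounded near $-1$. The even and odd parts of $A$ therefore both have order $(1-c)^{-s/2}$ near $1$. In particular, $\hat A_0>0$. If $\sigma$ is odd, then $A$ is odd and $\hat A_n=0$ for even $n$, so we consider only odd $n$.

Let $n\geq1$ and $J=\tau n^2$ for a large constant $\tau$. Evaluate the part of $A$ with the parity of $n$ at $c=1-1/J$. Its value is at least $\varepsilon J^{s/2}$, with $\varepsilon>0$ independent of $\tau$ and $n$. By (14), the terms with $k<J/\tau$ or $k>\tau J$ contribute at most
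$$CJ^{s/2}\Big(\tau^{-s/2}+\sum_{j\ge0}(2^j\tau)^{s/2}e^{-2^j\tau}\Big),$$
which is below $\varepsilon J^{s/2}/2$ for large $\tau$. Hence the $a_k$ with $n^2\le k\le\tau^2n^2$ and $k\equiv n\pmod 2$ sum to at least $n^s/C$. For these $k$ we have $e_{k,n}\geq n^{-D}/C$. Thus $\hat A_n\asymp n^{s-D}$.

Let $Y_{n,j}$ be an orthonormal basis of the invariant harmonics of degree $n$. Averaging over $G$ gives
$$\Lambda(f,f')=\sum_{n,j}\hat A_nY_{n,j}(f)Y_{n,j}(f')\qquad(f,f'\in\mathbb S_*).$$
On the diagonal, where $\Lambda$ is finite by Appendix B, the rearrangement is justified by nonnegativity. Off the diagonal, it follows from Cauchy–Schwarz. The RKHS thus consists of the sums $\sum x_{n,j}Y_{n,j}$, over the degrees with $\hat A_n>0$, such that $\sum x_{n,j}^2/\hat A_n<\infty$. These sums converge in $L^2$ and pointwise on a set of full measure, so they determine their coefficients. The squared norm is equivalent to $\sum(1+n)^{D-s}x_{n,j}^2$, as claimed. $\square$

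**Proof of Proposition 6.** The test entries and the off-diagonal entries of the discretized $\Lambda_L$ are Riemann sums of uniformly convergent continuous functions. They converge to the corresponding entries of $\Lambda$.

On the diagonal, the identity element contributes $B_L(1)/n^d\to\rho$. The orbit map is a smooth embedding of the torus, so $\|gf_i-f_i\|\ge|g|/C$. By Lemma 1, the grid points with $0<|g|\le\varepsilon$ contribute at most
$$Cn^{-d}\sum_{0<|g|\le\varepsilon}|g|^{-d_c}\le C\varepsilon^{d-d_c}.$$
The remaining points give a Riemann sum that converges to the integral of $A(\langle f_i,gf_i\rangle)$ over $|g|>\varepsilon$. Letting $\varepsilon\to0$ shows that the diagonal entries tend to $\Lambda(f_i,f_i)+\rho$. The proof of Theorem 2 now applies, as in case (iii) if $\rho<\infty$ and as in case (ii) if $\rho=\infty$. $\square$
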